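\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Gpre}{\Gamma_{\mathrm{pre}}}
\newcommand{\Gad}{\Gamma_{\mathrm{ad}}}

\title{Descending Price Auctions with Few Rounds\\ and a Batched Prophet Inequality for Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds a descending price auction needs when buyers have independent, non-identical values and the feasible sets of winners form a matroid. In each round every buyer is quoted a personal price, and those who accept are served or turned away for good before the next round. For regular distributions, we construct a $k$-round auction with pre-announced prices that has an equilibrium earning at least $1-12/\sqrt{k}$ of the optimal revenue. The bound does not depend on the number of buyers, the rank, or the range of the values. If prices may respond to earlier rounds, the guarantee improves to $1-2/(k+4)$. Among equilibria in which buyers follow descending cutoffs, the first loss is optimal up to a constant factor and the second up to a factor $O(\log^3 k)$. For such equilibria, matroids are also the only downward-closed constraints under which the worst-case loss tends to zero. The same results hold for welfare without regularity. The proofs go through a matroid version of the \emph{batched prophet inequality} of Alaei, Makhdoumi, Malekian and Niazadeh.
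\end{abstract}

\section{Introduction}

A descending price auction (DPA) asks little of its participants. A buyer watches a price fall, speaks at most once, learns immediately whether she has won, and pays the price she accepted. The format reaches well beyond a single item. When the feasible sets of winners form a matroid, personal clocks that descend at a common pace in virtual value carry out the greedy algorithm, and so produce the optimal allocation of \citet{myerson}. The drawback is time, since the clocks must pass through every level at which some buyer might stop. Posting one price to each buyer takes a single round, but guarantees only $1-1/e$ of the optimal revenue \citep{yan}.

\citet{ammn} proposed to explore the ground between these extremes by allowing the auction $k$ rounds. For identical units and i.i.d.\ buyers, they reduced the design problem to a \emph{batched prophet inequality}. A threshold is lowered $k$ times, and the rewards that clear it must be taken or abandoned before it is lowered again.

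In a heterogeneous market it is not evident that any bounded number of rounds comes close to the optimum. Revenue may be spread over arbitrarily many orders of magnitude, and a common clock has to visit all of them. Nor can they simply be handled in parallel, because an early sale to a low-value buyer may use capacity that a high-value buyer would have claimed later. This leads to our questions:

\begin{quote}
\emph{Can a number of rounds that depends only on $\epsilon$ secure $1-\epsilon$ of the optimal revenue, for every matroid and all independent buyers? If so, how many rounds are needed, and does it matter whether prices are fixed in advance?}
\end{quote}

The answer to the first question is yes. In the model described next, the number of rounds is $\Theta(1/\epsilon^2)$ with pre-announced prices, and is $1/\epsilon$ up to logarithmic factors with adaptive prices.

\subsection{Main Contribution}

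We consider single-parameter buyers with independent regular values. In each round the auctioneer quotes a personal price to each remaining buyer. She then serves a subset of those who accept, by a rule announced beforehand, and the others who accepted leave. The rule may refuse a buyer in order to protect capacity. We evaluate an auction at a \emph{cutoff equilibrium}, a Bayes--Nash equilibrium in which each buyer accepts once a descending cutoff passes her value. Our positive results construct such an equilibrium, and our negative results hold for all of them.

\medskip
\noindent\textbf{Main Result 1 (informal):} \emph{For every matroid and all independent regular buyers, some $k$-round DPA with pre-announced prices earns $1-12/\sqrt{k}$ of the optimal revenue in a cutoff equilibrium.}
\medskip

The auction splits the buyers into blocks and gives each block a fixed booking limit, in the form of a minor of the matroid. Each block has its own geometric clock, and all clocks run at once. The main step is to make the buyers outside a prefix of blocks unlikely to be spanned at \emph{every} higher scale, while reserving little capacity for that prefix.

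\medskip
\noindent\textbf{Main Result 2 (informal):} \emph{In the same setting, if prices may depend on the outcome of earlier rounds, $k$ rounds earn a fraction $\gamma_k\ge 1-2/(k+4)$, where $\gamma_1=1-1/e$ and $\gamma_{k+1}=1+\gamma_k\ln\gamma_k$.}
\medskip

Here each round solves a scaled-down ex-ante relaxation. We show that the round can be run so that the expected optimum of the remaining market falls by no more than the expected reward of the buyers who came forward.

\medskip
\noindent\textbf{Main Result 3 (informal):} \emph{There are matroid markets with regular buyers in which every cutoff equilibrium of every pre-announced $k$-round DPA loses an $\Omega(1/\sqrt{k})$ fraction of the optimal revenue. For adaptive prices the same holds with $\Omega(1/(k\log^3k))$. Under any downward-closed constraint that is not a matroid, some regular distributions keep the loss of all cutoff equilibria bounded away from zero for every $k$.}
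\medskip

The two lower bounds allow arbitrary service rules, and each buyer in the hard markets wants one of at most two items. All three results also hold for welfare, without regularity. We have not tried to optimize constants.

\subsection{Further Related Literature}

\paragraph{Auctions with few price levels}
The closest work is that of \citet{ammn}. We take from it the $k$-round model, the batched prophet inequality, and the recovery of prices from indifference conditions. That paper states a ratio of $1-e^{-k}$ for one item. We do not use this bound, which fails for large $k$ (Remark~\ref{rem:exp}). \citet{chwe} studies first price auctions with discrete bids, and \citet{bns} study single-item auctions with few messages per buyer. For matroids, \citet{mr} approximate the optimal auction by sealed-bid auctions whose number of levels grows with the logarithm of the range of values. \citet{jinli} and \citet{huang} limit the number of distinct prices when each buyer is approached once. The contrast between announced and contingent markdowns is a theme of revenue management \citep{aviv}. We know of no earlier guarantee for descending auctions on matroids that tends to one with the number of rounds, uniformly over markets.

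\paragraph{Posted prices and prophet inequalities for matroids}
With one offer per buyer, known guarantees include $1-1/e$ when the seller chooses the order \citep{yan}, following \citet{chms}; $1/2$ in adversarial order \citep{kw}; $1-1/e$ in random order \citep{ehks}; and $0.6767$ for i.i.d.\ weights \citep{eh}. Such guarantees stay bounded away from one even for a single item. Our blocks adapt the chain construction of \citet{fsz}, which repeatedly absorbs elements that are likely to be spanned. Fixed thresholds on a chain of minors were recently shown to attain $1/2$ \citep{kp,abhm}. Our chain controls spanning probabilities at all scales, which is what lets the loss vanish.

\paragraph{Other techniques}
The random offset in Section~\ref{sec:pre} is the shifting technique of \citet{baker}. The small steps of Section~\ref{sec:ad} are in the spirit of continuous greedy \citep{ccpv}, and they use the contention resolution scheme of \citet{cvz}. The first lower bound borrows the midpoint argument from monotonicity testing \citep{ergun}. The second is inspired by the depth-robust graphs of \citet{egs}.

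\medskip
\noindent\textbf{Organization:} Section~\ref{sec:model} sets up the auction and reduces it to a batched prophet inequality. Sections~\ref{sec:pre} and~\ref{sec:ad} treat pre-announced and adaptive prices. Section~\ref{sec:lower} contains the negative results, and Section~\ref{sec:conc} concludes. Proofs left out of the text are in the Appendix.

\section{Model, Equilibrium, and Reduction}\label{sec:model}

\subsection{The Environment}

There is a set $\N$ of $n$ buyers with quasi-linear utilities. Buyer $i$ has a private value $v_i\ge0$ for being served. The values are independent, and $v_i$ has a known distribution $G_i$ with finite mean and a positive density $g_i$ on an interval. Her \emph{quantile} $q_i=1-G_i(v_i)$ is uniform on $[0,1]$. Her virtual value is $\phi_i(v)=v-(1-G_i(v))/g_i(v)$, and $G_i$ is \emph{regular} if $\phi_i$ is nondecreasing.

The sets of buyers that can be served together form a downward-closed family. Unless we say otherwise, they are the independent sets of a matroid $M$ with rank function $r$, closure operator $\cl$, and polytope
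\[
P(M)=\{y\ge 0: y(X)\le r(X)\text{ for all }X\subseteq\N\}.
\]
Given a chain $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_p=\N$, its \emph{chain matroid} is the direct sum of the minors $(M|F_b)/F_{b-1}$. If $A$ is independent in the chain matroid, then $A\setminus F_b$ is independent in $M/F_b$ for every $b$. In particular, $A$ is independent in $M$. See \citet{schrijver} for standard facts on matroids.

\begin{definition}[$k$-DPA]
In each round $j=1,\dots,k$:
\begin{itemize}
\item Each remaining buyer $i$ is quoted a price $p_{ij}\in[0,\infty]$, where $\infty$ means no offer. The buyers simultaneously accept or wait. Those who accept form the \emph{batch} $Y_j$.
\item A \emph{service rule}, announced in advance and possibly randomized, uses the history to choose $A_j\subseteq Y_j$ such that $A_1\cup\dots\cup A_j$ is feasible.
\item The buyers in $A_j$ are served and pay their quotes. All buyers in $Y_j$ leave.
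\end{itemize}
The auction is \emph{pre-announced} if all quotes are fixed at the start and buyers observe nothing about each other. It is \emph{adaptive} if batches and served sets are public and quotes may depend on them.
\end{definition}

The auction of \citet{ammn} is the pre-announced case with a uniform matroid, common quotes, and service in random order while supply lasts.

\subsection{The Auctioneer's Objective}

A \emph{cutoff equilibrium} is a Bayes--Nash equilibrium described by numbers $0=\theta_{i0}\le\theta_{i1}\le\dots\le\theta_{ik}\le 1$, such that buyer $i$ accepts in round $j$ exactly when $q_i\in(\theta_{i,j-1},\theta_{ij}]$. In terms of values, the cutoffs descend. They are constants in a pre-announced auction. In an adaptive auction, $\theta_{ij}$ may depend on the history before round $j$.

For a given market, take the supremum of the expected revenue over pre-announced $k$-DPAs and their cutoff equilibria, and divide it by the revenue of the optimal mechanism. Let $\Gpre(k)$ be the infimum of this ratio over all matroids of positive rank and all regular distributions. Define $\Gad(k)$ in the same way for adaptive auctions.

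\subsection{Supporting Cutoffs in Equilibrium}

A \emph{policy} consists of cutoffs as above and a service rule. It is pre-announced or adaptive according to its cutoffs. It makes an \emph{offer} to $i$ in round $j$ if $\theta_{ij}>\theta_{i,j-1}$. At an offer, let $\sigma_{ij}$ be the probability that $i$ is served if she joins the batch, given what she has observed and given that the others follow their cutoffs. The policy has \emph{monotone service} if, along every history, $\sigma_{ij}$ is nonincreasing over the offers made to $i$.

\begin{proposition}\label{prop:prices}
For every policy with monotone service there are quotes under which its cutoffs form an equilibrium and each buyer's lowest type has utility zero. If the policy is pre-announced, so are the quotes, and each buyer's finite quotes are nonincreasing.
\end{proposition}

The proof is in the Appendix. In an adaptive auction the value cutoffs descend, but a quote may rebound after news of other sales.

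\subsection{Reduction to a Batched Prophet Inequality}

\begin{definition}[Batched prophet inequality]
Each buyer $i$ has a reward $V_i=w_i(q_i)$, where $w_i\ge0$ is known, nonincreasing and integrable, and the $q_i$ are independent and uniform on $[0,1]$. A decision-maker runs a $k$-round policy. She sees the batches but not the rewards. Let $\ALG$ be the expected total reward of the buyers she serves, and let
\[
\OPT=\E\Big[\max_{A\text{ feasible}}\sum_{i\in A}V_i\Big].
\]
The \emph{competitive ratio} of the policy is $\ALG/\OPT$.
\end{definition}

\begin{proposition}\label{prop:red}
The following hold under any downward-closed constraint, in both the pre-announced and the adaptive case.
\begin{enumerate}
\item[(i)] Let the $G_i$ be regular and let $V_i=\max\{\phi_i(v_i),0\}$. Suppose a policy has monotone service and almost surely serves no buyer of reward zero. Then some $k$-DPA has a cutoff equilibrium with revenue $\ALG$, and the optimal revenue is $\OPT$.
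\item[(ii)] Let the $w_i$ be step functions with $\OPT>0$, and let $\zeta>0$. There are regular distributions such that, for every $k$, the revenue ratio of every cutoff equilibrium of a $k$-DPA is at most $\zeta$ plus the competitive ratio of some $k$-round policy on $(w_i)$.
\end{enumerate}
Both parts hold for welfare if we take $V_i=v_i$ and drop regularity.
\end{proposition}

The proof is in the Appendix. From now on we work with policies. Write
\[
S(s)=\{i:V_i>s\},\qquad R(s)=\E[r(S(s))].
\]
By the greedy algorithm, the best independent set has reward $\int_0^\infty r(S(s))\,ds$. Hence
\begin{equation}\label{eq:layer}
\OPT=\int_0^\infty R(s)\,ds.
\end{equation}

\begin{remark}\label{rem:exp}
Exponential convergence fails already for one item and two rewards uniform on $[0,1]$. Any $k$ common thresholds cut $[0,1]$ into $k+1$ intervals. The event that both rewards lie in a given interval of length $\ell$ contributes at least $\ell^3/6$ to $\OPT-\ALG$. Since $\OPT=2/3$, the relative loss is at least $1/(4(k+1)^2)$, which exceeds $e^{-k}$ for $k\ge5$. This is the quadratic loss found by \citet{bns}. The proof of Theorem~1 in the arXiv version of \citet{ammn} uses the unconditional excess $\E[(V_i-\tau_j)^+]$ in round $j$, although reaching that round means that all rewards are below $\tau_{j-1}$.
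\end{remark}

\section{Batched Prophet Inequality with Pre-Announced Cutoffs}\label{sec:pre}

\subsection{Approximations Using Parallel Clocks}

A service rule is \emph{greedy} for a matroid $M'$ if it goes through each batch in some order and serves a buyer whenever the served set stays independent in $M'$.

\begin{theorem}\label{thm:pre}
For every matroid, all independent rewards and every $k$, there are pre-announced cutoffs and a chain matroid $M'$ such that greedy service for $M'$ gives
\[
\ALG\ge\Big(1-\frac{12}{\sqrt k}\Big)\OPT.
\]
This holds for every order of service within the batches. Almost surely, no buyer of reward zero joins a batch.
\end{theorem}

\noindent\textbf{Warm up (bounded range):} Suppose all positive rewards lie in $(1,\Delta]$. In round $j$, admit the rewards above $\Delta^{1-j/k}$ and serve greedily for $M$. This is the greedy algorithm on rounded rewards, so its ratio is at least $\Delta^{-1/k}$. To remove the dependence on $\Delta$, we split $M$ into minors, each of which needs a clock over a bounded range only.

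\subsection{Proof of Theorem~\ref{thm:pre}}

Delete all loops and all buyers whose reward is almost surely zero. For $t>0$, call $F\subseteq\N$ \emph{$t$-closed} if
\begin{equation}\label{eq:closed}
\Prob\big[i\in\cl(F\cup S(s))\big]\le\frac12\sqrt{t/s}\qquad\text{for all }i\notin F\text{ and all }s>0.
\end{equation}
Define
\[
\Phi(t)=\int_{t/16}^\infty\frac{2R(s)}{\sqrt{st}}\,ds.
\]
By \eqref{eq:layer} and a change in the order of integration,
\begin{equation}\label{eq:Phi}
\Phi(t)\le \frac{8\,\OPT}{t},\qquad\int_0^\infty\Phi(t)\,dt=16\,\OPT.
\end{equation}

\begin{lemma}\label{lem:close}
For every $t>0$, every set $F$ is contained in a $t$-closed set $F'$ with $r(F')-r(F)\le\Phi(t)$.
\end{lemma}

\begin{proof}
Starting from $X=F$, add buyers that violate \eqref{eq:closed} one at a time until none is left. Consider the potential
\[
\int_{t/16}^\infty\E\big[r(X\cup S(s))-r(X)\big]\,\frac{2\,ds}{\sqrt{st}},
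\]
which lies in $[0,\Phi(t)]$. Adding a buyer in $\cl(X)$ changes neither the rank nor the potential. Adding $i\notin\cl(X)$ raises the rank by one, and lowers $r(X\cup S(s))-r(X)$ by the indicator of $i\in\cl(X\cup S(s))$.

Suppose $i$ violates \eqref{eq:closed} at $s_0$. Then $\frac12\sqrt{t/s_0}<1$, and the indicator has mean more than $\frac12\sqrt{t/s_0}$ for every $s\le s_0$. So the potential falls by at least
\[
\frac12\sqrt{t/s_0}\,\big(4\sqrt{s_0/t}-1\big)=2-\frac12\sqrt{t/s_0}>1.
\]
There are therefore at most $\Phi(t)$ steps that raise the rank.
\end{proof}

\paragraph{The policy.}
Let $B=3\sqrt k$ and $h=2B/k$. For an offset $\xi\in[0,1)$ to be chosen later, put $t_b=e^{B(\xi-b)}$ for $b\in\mathbb Z$. When $t_b>8\,\OPT$, let $F_b=\emptyset$. This set is $t_b$-closed by Lemma~\ref{lem:close}, since $\Phi(t_b)<1$ and there are no loops. For each later $b$, use the lemma to choose a $t_b$-closed set $F_b\supseteq F_{b-1}$. Thus, for all $b$,
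\begin{equation}\label{eq:rank}
r(F_b)-r(F_{b-1})\le\Phi(t_b).
\end{equation}
Each buyer lies in some $S(s)$ with positive probability, and $t_b\to0$. So \eqref{eq:closed} forces $F_b=\N$ for large $b$.

Block $b$ is the set $E_b=F_b\setminus F_{b-1}$, with the minor $M_b=(M|F_b)/F_{b-1}$ and its rank function $r_b$. Let $M'$ be the direct sum of the $M_b$. A buyer in $E_b$ joins in the first round $j$ in which her reward exceeds
\[
\tau_{bj}=t_{b-2}\,e^{-jh}.
\]
That is, $\theta_{ij}=\Prob[V_i>\tau_{bj}]$. The clock of block $b$ runs from $\tau_{b0}=t_{b-2}$ down to $\tau_{bk}=t_b$. Let $A$ be the set served by a greedy rule for $M'$.

\paragraph{One reward level.}
Fix $s>0$, and let $a=a(s)$ satisfy $t_a\le s<t_{a-1}$. We claim that
\begin{equation}\label{eq:level}
\E\,|A\cap S(se^{-h})|\ \ge\ R(s)-r(F_{a-1})-e^{h/2}\sqrt{t_a/s}\,R(s).
\end{equation}
Put $\mu=\E|S(s)\setminus F_a|$. Monotonicity and subadditivity of the rank give
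\begin{equation}\label{eq:split}
R(s)\le r(F_{a-1})+\E[r_a(S(s)\cap E_a)]+\mu.
\end{equation}
We also have $\mu\le 2R(s)$. Indeed, for $i\notin F_a$ the event $i\notin\cl(S(s)\setminus\{i\})$ is independent of $V_i$, and has probability at least $1/2$ by \eqref{eq:closed}. The members of $S(s)$ for which it occurs lie in every basis of $S(s)$, so there are at most $r(S(s))$ of them.

Consider block $a$. One of its $k$ thresholds, say $\tau$, lies in $(se^{-h},s]$. After that round, the served buyers of the block form a basis of $S(\tau)\cap E_a$ in $M_a$. So the block contributes at least $r_a(S(s)\cap E_a)$ to $|A\cap S(se^{-h})|$.

Now consider a block $b>a$. It has a threshold $\tau\le s$ with
\[
t_{b-1}/\tau\le e^h\,t_a/s.
\]
For $b=a+1$, take the threshold in $(se^{-h},s]$. For $b\ge a+2$, take $\tau=\tau_{b1}$, and note that $t_{b-1}/\tau=e^{h-B}$ and $t_a/s>e^{-B}$. A buyer $i\in E_b$ with $V_i>s$ joins no later than the round of $\tau$. All buyers of her block who are processed before her lie in $S(\tau)$. So she is served unless $i\in\cl(F_{b-1}\cup(S(\tau)\setminus\{i\}))$. This event is independent of $V_i$. Since $F_{b-1}$ is $t_{b-1}$-closed, its probability is at most $\frac12e^{h/2}\sqrt{t_a/s}$.

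The blocks $b>a$ therefore contribute at least $\mu-\frac12e^{h/2}\sqrt{t_a/s}\,\mu$ in expectation. Together with \eqref{eq:split} and $\mu\le2R(s)$, this proves \eqref{eq:level}.

\paragraph{Summing over levels.}
The integral over $s$ of the left side of \eqref{eq:level} is $e^h\ALG$. Also, $b\le a(s)-1$ exactly when $s<t_b$. So \eqref{eq:rank} gives $\int_0^\infty r(F_{a(s)-1})\,ds\le\sum_b t_b\Phi(t_b)$, and
\[
e^h\ALG\ge\OPT-\sum_b t_b\Phi(t_b)-e^{h/2}\int_0^\infty\sqrt{t_{a(s)}/s}\;R(s)\,ds.
\]
For uniformly random $\xi$ we have, using \eqref{eq:Phi},
\[
\E_\xi\sum_b t_b\Phi(t_b)=\frac1B\int_0^\infty\Phi(t)\,dt=\frac{16}{B}\OPT,
\qquad
\E_\xi\sqrt{t_{a(s)}/s}=\int_0^1e^{-Bu/2}\,du\le\frac2B.
\]
Hence some offset gives
\[
\ALG\ge\Big(e^{-h}-\frac{18}{B}\Big)\OPT\ge\Big(1-\frac{2B}{k}-\frac{18}{B}\Big)\OPT=\Big(1-\frac{12}{\sqrt k}\Big)\OPT.
\]
This proves Theorem~\ref{thm:pre}.\qed

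\subsection{Prices for Revenue and Welfare}

\begin{theorem}\label{thm:preauction}
For every matroid and all independent regular buyers, some pre-announced $k$-DPA has a cutoff equilibrium that earns at least $1-12/\sqrt k$ of the optimal revenue. Each buyer's finite quotes are nonincreasing, and each batch is served in uniformly random order, greedily for a fixed chain matroid. The same holds for welfare without regularity.
\end{theorem}

\begin{proof}
Use the policy of Theorem~\ref{thm:pre} with a uniformly random order in each batch. A buyer is served exactly when she is not spanned in $M'$ by the buyers processed before her. If she moves to a later round, that set only grows. So the policy has monotone service, and Propositions~\ref{prop:prices} and~\ref{prop:red}(i) apply.
\end{proof}

\section{Extension to Adaptive Prices}\label{sec:ad}

Let $\gamma_1=1-1/e$ and $\gamma_{k+1}=1+\gamma_k\ln\gamma_k$.

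\begin{theorem}\label{thm:ad}
For every matroid and all independent rewards, some adaptive $k$-round policy has competitive ratio at least $\gamma_k\ge1-\frac{2}{k+4}$. For independent regular buyers, some adaptive $k$-DPA has a cutoff equilibrium that earns at least $\gamma_k$ of the optimal revenue. The same holds for welfare without regularity.
\end{theorem}

\subsection{A Single Round}

For $h\in(0,1]$ let $\kappa(h)=(1-e^{-h})/h$. We use the following theorem of \citet{cvz}. Let $M'$ be a matroid, let $y\in hP(M')$, and let $Y$ contain each $i$ independently with probability $y_i$. Then a randomized rule selects a set $A\subseteq Y$, independent in $M'$, with $\Prob[i\in A\mid i\in Y]\ge\kappa(h)$ whenever $y_i>0$. By discarding buyers at random, we can make each of these probabilities equal to $\kappa(h)$.

Suppose a round has cutoffs $y$, batch $Y$ and served set $A$. What remains is an instance on the matroid $M/A$ restricted to $\N\setminus Y$. Given $(Y,A)$, the remaining quantiles are independent and uniform on the intervals $(y_i,1]$. After rescaling, this is again an instance of our problem. Let $\OPT'$ be its optimum, which is a function of $(Y,A)$.

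\begin{lemma}\label{lem:step}
For every $h\in(0,1]$ there are cutoffs and a service rule for one round such that, with $W=\E\sum_{i\in Y}V_i$:
\begin{enumerate}
\item[(i)] $W\ge h\,\OPT$;
\item[(ii)] each buyer who receives an offer is served with probability exactly $\kappa(h)$ if she joins, and almost surely no buyer of reward zero joins;
\item[(iii)] $\E[\OPT']\ge\OPT-W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the cutoffs $y$ maximize $W(y)=\sum_i\int_0^{y_i}w_i(q)\,dq$ over $hP(M)$, so that $W=W(y)$. We may assume $y_i\le\Prob[V_i>0]$. Let $x_i$ be the probability that $i$ belongs to the optimal set. Then $x\in P(M)$ and $W(x)\ge\OPT$. By concavity, $W\ge W(hx)\ge h\,\OPT$, which is (i).

Call a set $X$ \emph{tight} if $y(X)=h\,r(X)$. Tight sets are closed under union and intersection. For $t>0$ let
\[
D_t=\{i:\Prob[V_i>t]>y_i\}.
\]
Raising $y_i$ for $i\in D_t$ would increase $W(y)$, so $i$ lies in a tight set. Let $T_i$ be the smallest one. Every $i'\in T_i$ satisfies $y_{i'}\le\Prob[V_{i'}>t]$. Otherwise, moving a little mass from $i'$ to $i$ would be feasible, and would replace rewards of at most $t$ by rewards above $t$.

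The sets $C_t=\bigcup_{i\in D_t}T_i$ are tight and grow as $t$ decreases. By the previous paragraph, almost surely
\begin{equation}\label{eq:sandwich}
S(t)\setminus Y\subseteq C_t,\qquad Y\cap C_t\subseteq S(t).
\end{equation}
Let $M'$ be the chain matroid of the sets $C_t$ together with $\emptyset$ and $\N$. If $C\subsetneq C'$ are consecutive in this chain and $X\subseteq C'\setminus C$, then $C$ is tight, and
\[
y(X)=y(X\cup C)-y(C)\le h\big(r(X\cup C)-r(C)\big).
\]
Thus $y\in hP(M')$. Selecting $A$ by the rule quoted above gives (ii).

For (iii), fix $t$ and write $S=S(t)$ and $U=S\setminus Y$. By \eqref{eq:sandwich}, $U\subseteq C_t$ and $A\setminus S\subseteq A\setminus C_t$. Since $A\setminus C_t$ is independent in $M/C_t$,
\[
r(U\cup A)=r\big(U\cup(A\cap S)\big)+|A\setminus S|.
\]
The set $U\cup(A\cap S)$ is $S$ with $(Y\setminus A)\cap S$ removed. So the rank of $U$ in $M/A$ is
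\[
r(U\cup A)-|A|\ \ge\ r(S)-|(Y\setminus A)\cap S|-|A\cap S|\ =\ r(S)-|Y\cap S|.
\]
Take expectations, integrate over $t$, and apply \eqref{eq:layer} to both instances.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ad}}

Let $\gamma_0=0$, $h_1=1$, and $h_j=\ln(1/\gamma_{j-1})$ for $j\ge2$. The $\gamma_j$ increase and stay below one, so $1=h_1>h_2>\dots>0$. Also $\kappa(h_j)\ge e^{-h_j}\ge\gamma_{j-1}$.

When $j$ rounds remain, apply Lemma~\ref{lem:step} with $h=h_j$ to the current instance. The round collects $\kappa(h_j)W$ in expectation, because the service rule sees only the batch. By induction on $j$, the last $j$ rounds together collect at least
\[
\kappa(h_j)W+\gamma_{j-1}(\OPT-W)\ \ge\ \big(\gamma_{j-1}+1-e^{-h_j}-\gamma_{j-1}h_j\big)\OPT\ =\ \gamma_j\,\OPT,
\]
where $\OPT$ refers to the current instance.

Put $\epsilon_j=1-\gamma_j$. Then $\epsilon_{j+1}=-(1-\epsilon_j)\ln(1-\epsilon_j)\le\epsilon_j-\epsilon_j^2/2$, so $1/\epsilon_{j+1}\ge1/\epsilon_j+1/2$. Since $1/\epsilon_1=e$, we get $\epsilon_k\le2/(k+4)$.

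The service probabilities in successive rounds are $\kappa(h_k)>\dots>\kappa(h_1)$, whatever the history. So the policy has monotone service, and Proposition~\ref{prop:red}(i) gives the auctions.\qed

\section{Lower Bounds on the Number of Rounds}\label{sec:lower}

In the instances of this section each reward takes finitely many values. To draw $q_i$, we may first draw one uniform point from the quantile interval of each possible reward, and then draw $V_i$ to select among these points. Fix the points and the coins of the policy. By averaging, it suffices to bound the loss of the resulting policy. It is deterministic, and each cutoff \emph{admits} an upper set of the buyer's possible rewards.

\subsection{Two-Choice Markets}

In a \emph{two-choice market}, each buyer wants any one item from a known set of one or two items. A set of buyers is feasible if they can be given distinct items that they want. This is a transversal matroid.

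Each buyer will have reward zero with positive probability, in which case she is \emph{inactive}. A \emph{type} is a pair $z=(i,x)$, where $x>0$ is a possible reward of $i$. Its \emph{odds} are $\pi(z)=\Prob[V_i=x]/\Prob[V_i=0]$. We specify distributions by their odds. A buyer whose types have total odds $\alpha$ is inactive with probability $1/(1+\alpha)\ge e^{-\alpha}$.

We identify a realization with the set $\omega$ of types that occur. Its probability is proportional to $\pi(\omega)=\prod_{z\in\omega}\pi(z)$. An item is \emph{idle} in $\omega$ if no type in $\omega$ wants it. A \emph{cluster} is a nonempty set of types of distinct buyers that is connected through shared items. It is idle if all the items it wants are idle.

For an idle cluster $Z$, let $\reg_\omega(Z)$ be the best reward obtainable from $Z$, minus the reward the policy collects from $Z$ in its run on $\omega\cup Z$. This is nonnegative. The \emph{cost} of $Z$ is $\pi(Z)\reg_\omega(Z)$. Then
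\begin{equation}\label{eq:cluster}
\OPT-\ALG=\E_\omega\sum_{Z\text{ idle in }\omega}\pi(Z)\,\reg_\omega(Z).
\end{equation}
To see this, note that the regret on a realization $\omega'$ is the sum of the regrets on its connected components. The pairs $(\omega',Z)$, with $Z$ a component of $\omega'$, correspond bijectively to the pairs $(\omega,Z)$, with $Z$ idle in $\omega$, through $\omega'=\omega\cup Z$. Finally, $\Prob[\omega']=\Prob[\omega]\,\pi(Z)$.

Given $\omega$, let $c(z)$ be the first round of the run on $\omega$ in which the cutoff of $z$'s buyer admits the reward of $z$. Put $c(z)=k+1$ if there is no such round. For a pre-announced policy, $c$ does not depend on $\omega$.

\subsection{Pre-Announced Prices}

\begin{theorem}\label{thm:lowpre}
There is an absolute constant $\delta>0$ such that, for every $k$, some two-choice market admits no pre-announced $k$-round policy with competitive ratio above $1-\delta/\sqrt k$. Consequently $1-\Gpre(k)=\Theta(1/\sqrt k)$.
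\end{theorem}

The market has about $\sqrt k$ orders of magnitude, each divided into $\sqrt k$ levels. A policy with a small loss would have to visit most of these levels one after another.

\paragraph{The market.}
Let $H=\lceil\sqrt k\,\rceil$ and $K=4H^2$. Level $\ell\in[K]$ has $n_\ell=(H+1)^\ell H^{K-\ell}$ items and base reward $x_\ell=1/n_\ell$. Let $m_d=1/d^2$ for $1\le d<H$, and let $m_H=1$.
\begin{itemize}
\item For each item $u$ at level $\ell$, two buyers want only $u$. The first has types $u^+$ and $u^-$, with rewards $(1+\frac1{2H})x_\ell$ and $x_\ell$. The second has one type $u^\circ$, with reward $(1+\frac1{4H})x_\ell$. All three types have odds $1$.
\item For each $u$ at level $\ell$ and each $u'$ at level $\ell+d$, with $1\le d\le H$, one \emph{link} buyer wants $u$ or $u'$. Her type has reward $2x_\ell$ and odds $m_d/n_{\ell+d}$.
\end{itemize}
We have $\sum_d m_d\le3$, so the types that want a given item have total odds at most $9$. Any one or two given items are therefore idle with probability at least $e^{-18}$. Summing odds times rewards over all types gives $\OPT\le10K$.

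We need the following counting lemma, proved in the Appendix.

\begin{lemma}\label{lem:count}
Let $f,g:[K]\to[k+1]$ satisfy $f\le g$. Let $T$ be the number of $\ell$ with $f(\ell)=g(\ell)$, and let $I_d$ be the number of $\ell\le K-d$ with $f(\ell+d)<g(\ell)$. Then $T+\sum_{d=1}^H d\,m_dI_d\ge K/26$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lowpre}]
We always have $c(u^+)\le c(u^-)$. We describe two sources of cost, each present whenever the items involved are idle.

First, suppose $c(u^+)=c(u^-)$ for an item $u$ at level $\ell$. The runs on $\omega\cup\{u^+,u^\circ\}$ and $\omega\cup\{u^-,u^\circ\}$ are then identical, while the best choices differ. So one of these two clusters has cost at least $1/(4Hn_\ell)$.

Second, suppose $c(u'^+)<c(u^-)$, where $u$ is at level $\ell$, $u'$ is at level $\ell+d$, and $1\le d\le H$. Let $Z_0$ consist of their link and $u'^+$, and let $Z_1=Z_0\cup\{u^-\}$. The runs on $\omega\cup Z_0$ and $\omega\cup Z_1$ agree through round $c(u'^+)$, so they treat $u'^+$ alike. If she is refused, then $\reg_\omega(Z_0)\ge x_{\ell+d}$. If she is served, then
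\[
\reg_\omega(Z_1)\ge x_\ell-\Big(1+\frac1{2H}\Big)x_{\ell+d}\ge\frac{d}{2H}\,x_{\ell+d}.
\]
Since $x_{\ell+d}\ge x_\ell/3$, one of the two clusters has cost at least $d\,m_d/(6Hn_\ell n_{\ell+d})$.

All these clusters are distinct. Choose an item $u_\ell$ from each level, uniformly and independently, and set $f(\ell)=c(u_\ell^+)$ and $g(\ell)=c(u_\ell^-)$. By \eqref{eq:cluster} and Lemma~\ref{lem:count},
\[
\OPT-\ALG\ge\frac{e^{-18}}{6H}\,\E\Big[T+\sum_{d=1}^H d\,m_dI_d\Big]\ge\frac{e^{-18}K}{156\,H}.
\]
As $\OPT\le10K$ and $H\le2\sqrt k$, the first claim follows. Proposition~\ref{prop:red}(ii) and Theorem~\ref{thm:preauction} give the second.
\end{proof}

\subsection{Adaptive Prices}

\begin{theorem}\label{thm:lowad}
There is an absolute constant $\delta>0$ such that, for every $k\ge2$, some two-choice market admits no adaptive $k$-round policy with competitive ratio above $1-\delta/(k\log^3k)$. All positive rewards in this market lie in $[1,2]$. Consequently
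\[
\frac{\delta}{k\log^3k}\le1-\Gad(k)\le\frac2{k+4}.
\]
\end{theorem}

An adaptive policy has a second way to avoid conflicts. It can spread a group of buyers over many rounds, so that two of them rarely come forward together. In the market below, avoiding a wait for $d$ earlier items in this way takes $d$ rounds anyway.

\paragraph{The market.}
Let $K=2^L$ be the least power of two with $K\ge4(k+1)$. Put $\lambda=1/100$ and $\eta=1/(8LK)$. The items are $u=1,\dots,K$, with base rewards $x_u=2-u/K$. For $0\le s<L$, let $J_s(u)$ be the set of the $2^s$ integers in $(u-2^{s+1},u-2^s]$. Each item $u$ gives rise to the following types.
\begin{center}
\begin{tabular}{llll}
\hline
type & wants & reward & odds\\
\hline
$u^-$ & $u$ & $x_u$ & $\lambda$\\
$u^\circ$ & $u$ & $x_u+\eta$ & $\lambda$\\
$z_{u,s}$, for $0\le s\le L$ & $u$ & $x_u+(2s+2)\eta$ & $\lambda/L$\\
$12$ links for each $s<L$ and item $u'\in J_s(u)$ & $u$ or $u'$ & $x_u+(2s+3)\eta$ & $\lambda/(12L2^s)$\\
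\hline
\end{tabular}
\end{center}
The types $z_{u,0}$ and $u^-$ belong to the same buyer. Every other type has a buyer of its own. All rewards in the table lie in $[x_u,x_u+\frac1{2K}]$, so $\OPT\le2K$. The types that want a given item have total odds at most $6\lambda$, so each item is idle with probability at least $1-6\lambda$.

Fix $\omega$. Call $u'\in J_s(u)$ \emph{pending} for $(u,s)$ if it is an idle item and $c(u'^-)>c(z_{u,s})$. Call an item $u$ \emph{good} if it is idle and satisfies both of the following:
\begin{enumerate}
\item[(G1)] $c(z_{u,L})\le\dots\le c(z_{u,1})\le c(z_{u,0})<c(u^-)$.
\item[(G2)] For each $s<L$, either $c(z_{u,s})\ge c(z_{u,s+1})+2^s$, or fewer than half of the members of $J_s(u)$ are pending for $(u,s)$.
\end{enumerate}
All other items are \emph{bad}. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:cost}
If $u$ is idle and bad, the idle clusters whose largest item is $u$ have total cost at least $\lambda^4/(288L^3K)$.
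\end{lemma}

\begin{lemma}\label{lem:depth}
For every $\omega$, at least $K/8$ items are bad.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lowad}]
By Lemma~\ref{lem:depth}, the expected number of idle bad items is at least $K/8-6\lambda K\ge K/16$. Lemma~\ref{lem:cost} and \eqref{eq:cluster} give $\OPT-\ALG\ge\lambda^4/(4608L^3)$. Since $\OPT\le2K<16(k+1)$, the first claim follows. Proposition~\ref{prop:red}(ii) and Theorem~\ref{thm:ad} give the bounds on $\Gad(k)$.
\end{proof}

\subsection{Constraints That Are Not Matroids}

The matroid assumption in our positive results cannot be weakened.

\begin{proposition}\label{prop:non}
For every nonempty downward-closed family that is not a matroid, there are $\delta>0$ and independent rewards such that no adaptive policy, with any number of rounds, has competitive ratio above $1-\delta$. There are also regular distributions for which no cutoff equilibrium of any $k$-DPA earns more than $1-\delta/2$ of the optimal revenue.
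\end{proposition}

The proof is in the Appendix. By Proposition~\ref{prop:red}, all three negative results hold for welfare as well.

\section{Conclusion}\label{sec:conc}

For independent regular buyers under any matroid constraint, a descending auction with personal prices comes within $\epsilon$ of the optimal revenue in a number of rounds that depends only on $\epsilon$. For cutoff equilibria, this number is $\Theta(1/\epsilon^2)$ when prices are announced in advance. With adaptive prices it lies between $\Omega(1/(\epsilon\log^3(1/\epsilon)))$ and $O(1/\epsilon)$, so responding to sales saves about a square root. We leave open the logarithmic gap in the adaptive case, and whether equilibria that are not of cutoff form can do better.

\appendix
\section{Omitted Proofs}

\subsection*{Proof of Proposition~\ref{prop:prices}}

Fix a buyer $i$ with lowest value $\underline v$, and let the others follow their cutoffs. Values are independent, so what happens while she waits does not depend on her value. Quote $\infty$ whenever the policy makes her no offer. We define the other quotes backward in time, keeping each of them at least $\underline v$.

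Consider an offer with service probability $\sigma$ and value cutoff $\tau=G_i^{-1}(1-\theta_{ij})$. Let $C(v)$ be the best expected utility that value $v$ can obtain by declining it. Every plan for the later rounds gives a utility that is affine in $v$. Its slope is the probability of being served, which lies in $[0,\sigma]$ by monotone service. So $C$ is nondecreasing and $\sigma$-Lipschitz. Also $C(\underline v)=0$, since later quotes are at least $\underline v$. Set
\[
p=\tau-C(\tau)/\sigma,
\]
or $p=\tau$ if $\sigma=0$. Then $p\in[\underline v,\tau]$. The function $\sigma(v-p)-C(v)$ is nondecreasing and vanishes at $\tau$. Hence accepting is optimal for $v\ge\tau$, and waiting is optimal for $v\le\tau$. By backward induction the cutoffs are a best response, and the lowest type has utility zero.

For a pre-announced policy these quotes are constants. Let $p'$ and $\sigma'$ belong to the next offer. Value $\tau$ optimally accepts that offer, so $\sigma(\tau-p)=\sigma'(\tau-p')$. If $\sigma>0$, then $\sigma'\le\sigma$ and $p'\le\tau$ give $p\ge p'$. If $\sigma=0$, then $p=\tau\ge p'$.\qed

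\subsection*{Proof of Proposition~\ref{prop:red}}

We use two facts from \citet{myerson}. In any Bayes--Nash equilibrium, expected revenue equals the expected sum of the winners' virtual values, minus the utilities of the lowest types. For regular distributions, the optimal revenue is the expected maximum of that sum over feasible sets. Under a downward-closed constraint this maximum equals $\OPT$ for $V_i=\max\{\phi_i(v_i),0\}$. Part (i) now follows from Proposition~\ref{prop:prices}.

For (ii), let $\rho>0$ and put
\[
\tilde w_i(q)=w_i(q)+\rho(1-q),\qquad v_i(q)=\frac1q\int_0^q\tilde w_i(u)\,du.
\]
The function $v_i$ is continuous and piecewise smooth, with derivative $(\tilde w_i(q)-v_i(q))/q<0$. So $v_i(q_i)$ has a positive density on an interval. Its virtual value at quantile $q$ is $(qv_i(q))'=\tilde w_i(q)$, so the distribution is regular.

Every type can secure utility zero by waiting. Hence the revenue of a cutoff equilibrium is at most the reward of the corresponding policy on $(\tilde w_i)$. Policies act on quantiles. Replacing $\tilde w_i$ by $w_i$ therefore changes $\OPT$, and the reward of every policy, by at most $n\rho$. Taking $\rho$ small proves (ii).

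For welfare, (i) is immediate from Proposition~\ref{prop:prices}. For (ii), let $v_i(\cdot)$ be a positive, continuous, strictly decreasing, piecewise linear function close to $w_i$ in $L^1$.\qed

\subsection*{Proof of Lemma~\ref{lem:count}}

Call a pair $\ell<\ell'$ with $\ell'-\ell\le H$ \emph{inverted} if $f(\ell')<g(\ell)$. The \emph{score} of a level is the sum of $1/(\ell'-\ell)$ over the inverted pairs that contain it. The scores add up to $2X$, where $X=\sum_{d\le H}I_d/d$. Let $D$ be the set of levels that have score at least $1/2$ or have $f(\ell)=g(\ell)$. Then $|D|\le T+4X$.

No two levels outside $D$ form an inverted pair. Indeed, let $(\ell,\ell')$ be inverted, with $d=\ell'-\ell$. For each $m$ strictly between them, $(\ell,m)$ or $(m,\ell')$ is inverted, since otherwise $g(\ell)\le f(m)\le g(m)\le f(\ell')$. The scores of $\ell$ and $\ell'$ thus add up to at least $(d-1)/d+2/d>1$. It follows that $f(\ell')\ge g(\ell)>f(\ell)$ whenever $\ell<\ell'\le\ell+H$ and both lie outside $D$.

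For every $\ell\le K-H$ we now have
\begin{align*}
f(\ell+H)-f(\ell)\ \ge\ &H-|D\cap(\ell,\ell+H)|-H\,|D\cap\{\ell,\ell+H\}|\\
&-k\cdot\mathbf 1\{(\ell,\ell+H)\text{ is inverted}\}.
\end{align*}
If both endpoints lie outside $D$, this holds because $f$ strictly increases along $[\ell,\ell+H]\setminus D$. Otherwise it holds because the left side is always at least $-k$, and is nonnegative unless the pair is inverted.

Sum over $\ell$. The left side telescopes to at most $Hk$, so
\[
Hk\ge H(K-H)-3H|D|-kI_H.
\]
Since $k\le H^2$ and $K=4H^2$, this gives $3|D|+HI_H\ge K-H-k\ge K/2$. Hence $3T+12X+HI_H\ge K/2$. Each of $X$ and $HI_H$ is at most $\sum_d d\,m_dI_d$, and the lemma follows.\qed

\subsection*{Proof of Lemma~\ref{lem:cost}}

We use the following dilemma. Let $Z_0$ be a feasible idle cluster whose types all have $c=j$. Call an idle cluster $Z_1\supsetneq Z_0$ an \emph{extension} if all its additional types have $c>j$. Before round $j$, the runs on $\omega\cup Z_0$ and $\omega\cup Z_1$ coincide with the run on $\omega$. In round $j$ these two runs have the same cutoffs and the same batch, so they treat $Z_0$ alike. Thus either $\reg_\omega(Z_0)\ge1$, or all of $Z_0$ is served in every extension.

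Suppose that serving all of $Z_0$ causes regret at least $\beta$ in each of some extensions $Z_1$. Then $Z_0$ and these extensions have total cost at least
\begin{equation}\label{eq:dilemma}
\min\Big\{\pi(Z_0),\ \beta\sum_{Z_1}\pi(Z_1)\Big\}.
\end{equation}
In each use below, the second term is the smaller.

\paragraph{Condition (G1) fails.}
If $c(z_{u,s})<c(z_{u,s+1})$, extend $\{z_{u,s}\}$ by $z_{u,s+1}$ and take $\beta=\eta$. If there is no such $s$, then $c(z_{u,0})=c(u^-)$, because these are the higher and lower types of one buyer. There are two cases.
\begin{itemize}
\item If $c(u^\circ)<c(z_{u,0})$, extend $\{u^\circ\}$ by $z_{u,0}$ and take $\beta=\eta$.
\item Otherwise, the runs on $\omega\cup\{z_{u,0},u^\circ\}$ and $\omega\cup\{u^-,u^\circ\}$ coincide with the run on $\omega$ before round $c(u^-)$. The two-type buyer joins in that round in both runs, or never joins in either. So the runs are identical, and one of the two clusters has regret at least $\eta$.
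\end{itemize}
In every case the cost is at least $(\lambda/L)^2\eta=\lambda^2/(8L^3K)$.

\paragraph{Condition (G1) holds and (G2) fails at $s$.}
Let $d=2^s$, $j_0=c(z_{u,s+1})$ and $j_1=c(z_{u,s})$. Then $j_0\le j_1<j_0+d$. At least $d/2$ items are pending for $(u,s)$, so at least $6d$ links join $u$ to pending items. For such a link $e$, with other item $u'$, write $e^*=u'^-$. Then $c(e^*)>j_1$, and the reward of $e^*$ is at least $x_u+\frac1{2K}+\frac d{2K}$. One of the following three classes contains at least $2d$ of these links, and so has total odds at least $\lambda/(6L)$.

\begin{itemize}
\item \emph{Links with $c(e)<j_0$.} For each of them, extend $\{e\}$ to $\{e,z_{u,s+1},e^*\}$. There are three buyers for two items. The two added buyers can be served together, and each has reward at least $\eta$ above that of $e$. So \eqref{eq:dilemma} applies with $\beta=\eta$. The total cost is at least
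\[
\frac{\lambda}{6L}\cdot\frac\lambda L\cdot\lambda\eta=\frac{\lambda^3}{48L^3K}.
\]

\item \emph{Links with $c(e)>j_1$.} Extend $\{z_{u,s}\}$ to each of the clusters $\{z_{u,s},e,e^*\}$. Again there are two items, the added buyers can be served together, and each has reward at least $\eta$ above that of $z_{u,s}$. One application of \eqref{eq:dilemma} gives the same bound.

\item \emph{Links with $j_0\le c(e)\le j_1$.} At least $2d$ links fall into at most $d$ rounds, so at least $d$ pairs $\{e_1,e_2\}$ share a round. Each such pair is feasible. Extend it to $\{e_1,e_2,e_1^*,e_2^*\}$, where possibly $e_1^*=e_2^*$. This cluster has one more buyer than it has items, and it is feasible to leave out only a link. Serving both links leaves out $e_1^*$ or $e_2^*$, so we may take $\beta=d/(2K)$. Summing \eqref{eq:dilemma} over the pairs gives at least
\[
d\,\Big(\frac{\lambda}{12Ld}\Big)^2\lambda^2\,\frac d{2K}=\frac{\lambda^4}{288L^2K}.
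\]
\end{itemize}
Within each case the clusters are distinct and idle, and their largest item is $u$. Every bound is at least $\lambda^4/(288L^3K)$.\qed

\subsection*{Proof of Lemma~\ref{lem:depth}}

For every integer $u\le K$, let
\[
\psi(u)=u-4\,|\{\text{bad items in }[1,u]\}|.
\]
Then $\psi(u)\le0$ for $u\le0$, and $\psi$ increases by at most one per step. We show by induction on $u$ that
\begin{equation}\label{eq:outer}
c(u^-)\ge\psi(u)/2\qquad\text{for every good item }u.
\end{equation}
Fix a good item $u$. We first show, by downward induction on $s$, that
\begin{equation}\label{eq:inner}
c(z_{u,s})\ge\tfrac12\big(\psi(u-2^s)-2^s\big).
\end{equation}
For $s=L$ the right side is negative. Let $s<L$ and $d=2^s$, so that $c(z_{u,s+1})\ge\frac12(\psi(u-2d)-2d)$. By (G2), one of three cases holds.
\begin{itemize}
\item \emph{We have $c(z_{u,s})\ge c(z_{u,s+1})+d$.} Then $c(z_{u,s})\ge\frac12\psi(u-2d)\ge\frac12(\psi(u-d)-d)$.

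\item \emph{Some $u'\in J_s(u)$ is at most zero, or is good and not pending.} Then $c(z_{u,s})\ge\frac12\psi(u')$. This is trivial if $u'\le0$, and otherwise follows from $c(z_{u,s})\ge c(u'^-)$ and \eqref{eq:outer} for $u'$. Moreover, $\psi(u')\ge\psi(u-d)-d$.

\item \emph{More than half of the members of $J_s(u)$ are bad items.} Then $\psi(u-d)\le\psi(u-2d)-d$. By (G1),
\[
c(z_{u,s})\ge c(z_{u,s+1})\ge\tfrac12\big(\psi(u-2d)-2d\big)\ge\tfrac12\big(\psi(u-d)-d\big).
\]
\end{itemize}
This proves \eqref{eq:inner}. Taking $s=0$ and using (G1) once more,
\[
c(u^-)\ge c(z_{u,0})+1\ge\tfrac12\big(\psi(u-1)+1\big)=\tfrac12\psi(u),
\]
which is \eqref{eq:outer}.

Thus $\psi(u)\le2(k+1)\le K/2$ at every good item. Since $\psi(0)=0$ and $\psi$ decreases at bad items, $\psi(K)\le K/2$. So at least $K/8$ items are bad.\qed

\subsection*{Proof of Proposition~\ref{prop:non}}

A nonempty downward-closed family is a matroid as soon as the augmentation axiom holds for all feasible $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ \citep[Chapter~39]{schrijver}. So there are a set $X$ and distinct buyers $a,b,b'\notin X$ such that $X\cup\{a\}$ and $X\cup\{b,b'\}$ are feasible, while $X\cup\{a,b\}$ and $X\cup\{a,b'\}$ are not.

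Give each buyer in $X$ reward $10$, and give $a$ reward $5/2$. Let $V_b$ and $V_{b'}$ be uniform on $\{0,1,2\}$, and let all other rewards be zero. An optimal set contains $X$. If $V_b+V_{b'}\ge3$, it contains $b$ and $b'$ but not $a$. Otherwise it contains $a$ but neither $b$ nor $b'$. Any other choice loses at least $1/2$.

Fix the randomness as at the start of Section~\ref{sec:lower}, and suppose the policy is optimal on all nine profiles $(V_b,V_{b'})$. Consider the first round in which one of $a,b,b'$ joins on the profile $(2,2)$. All nine runs agree before this round.

Suppose $a$ joins in this round. Buyer $b$ acts alike on rewards $0$ and $1$, or on rewards $1$ and $2$. So the decision on $a$ is the same on $(0,2)$ and $(1,2)$, or the same on $(1,1)$ and $(2,1)$. Either way, one of the decisions is wrong.

Otherwise we may assume by symmetry that $b$ joins when $V_b=2$. She must be served on $(2,1)$ and refused on $(2,0)$. So $b'$ joins exactly when $V_{b'}\ge1$. The decision on $b'$ is then the same on $(1,1)$ and $(1,2)$, and one of these decisions is wrong.

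Every policy therefore loses at least $1/18$ in expectation, whatever the number of rounds. Proposition~\ref{prop:red}(ii) gives the statement about auctions.\qed

\end{document}
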